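\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\S}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\renewcommand{\d}{\mathrm d}

\begin{document}

\title{\LARGE\bf The Order of the Optimal Risk Exponent in Fixed-Time Goal Reaching under Measurement Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small the probability of missing a goal set by a deadline can be made when the input is bounded by $U$ and the state is measured in white noise. The systems considered are fully actuated, with globally Lipschitz drift and sensor and constant nondegenerate noise, and the goal is a ball that excludes the initial estimate. The optimal risk over all output-feedback controllers is shown to be $\exp(-\Theta(L(U)))$ as $U\to\infty$ with all other data fixed. For a bounded initial error, $L(U)=U\log\log U$ in the plane and $L(U)=U$ in dimension $n\ge3$. For a Gaussian initial error, $L(U)=U/\log U$ in the plane and $L(U)=U^{2/n}$ for $n\ge3$. Scalar systems, and state feedback in any dimension, have $L(U)=U^2$. Under measurement noise an open-loop nested sweep attains the optimal order, so the measurements can improve only the constant in the exponent. The planar impossibility results rest on a new multiscale inequality for a Hamilton--Jacobi equation with a moving source.
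\end{abstract}

\section{Introduction}

Many control tasks require a system to reach a goal set before a deadline. When the dynamics and the sensor are noisy, the requirement comes with a tolerated probability of failure, or risk. A designer then needs to know how much actuation that risk demands.

Fixed-time stability was introduced for deterministic systems in \cite{polyakov} and extended to stochastic systems, with a bound on the mean settling time, in \cite{yu}. Black, Fainekos, Hoxha, and Panagou \cite{black} replaced the mean by a prescribed probability and allowed white measurement noise. Their risk-aware control Lyapunov functions use a margin built from a Gaussian quantile and a bound on the observer error. Other work treats almost sure reachability without a deadline \cite{kordabad}, or limits on stabilization due to input constraints \cite{cetinkaya} and to sensing \cite{li}. These works do not determine the best achievable risk of missing a deadline.

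A Gaussian quantile suggests that risk $\delta$ should cost an input of order $\sqrt{\log(1/\delta)}$. For the systems studied here this is correct under state feedback, but it fails under measurement noise in every dimension $n\ge2$. On the rare events that determine a small risk, the estimation error is larger than the goal. The controller must then search for the state, while the process noise can move the state into places already searched.

Search for a random target is classical \cite{stone}. For targets of bounded speed, limits follow from comparing the sweep rate with the spreading rate of the uncleared region \cite{francos}. The closest mathematical work concerns Brownian motion with a deterministic drift, and asks which H\"older exponents allow the drift to make it hit points \cite{graversen,legall,peres}. In particular, Antunovi\'c, Peres, and Vermesi \cite{apv} used nested overlapping cubes to build curves that remain space-filling under Brownian perturbation. The sweep below adapts their construction. Those results do not give failure probabilities under a speed bound, and to the author's knowledge the rates obtained here are new.

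The contributions are as follows.
\begin{enumerate}
\item For fully actuated Lipschitz systems with constant nondegenerate noise, the logarithm of the optimal risk is determined up to constant factors for large input bounds, in every dimension and for both bounded and Gaussian initial errors.
\item An explicit open-loop input is shown to attain this order.
\item A sweeping inequality is proved which shows that the factors $1/\log U$ and $\log\log U$ in the plane cannot be improved by any output-feedback controller.
\end{enumerate}
Only reaching the goal is studied, not remaining in it. The theorems of \cite{black} and its assumption on the observer error are not used.

\section{Preliminaries and Problem Formulation}

The Euclidean norm is $\|\cdot\|$, the supremum norm on paths is $\|\cdot\|_\infty$, Lebesgue measure is $|\cdot|$, and $a_+=\max\{a,0\}$. The Lipschitz constant of $f$ is $\lambda_f$, and $\Phi$ is the standard normal distribution function. Positive constants $c,C$ may change between lines and may depend on the fixed problem data, but never on the input bound, the controller, or the search path. The notation $a\asymp b$ means $cb\le a\le Cb$. The deadline is $T>0$, and
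\[
\E(\theta,B)=\exp\Big(\int_0^T\theta_t^\top\d B_t-\frac12\int_0^T\|\theta_t\|^2\d t\Big).
\]

\subsection{Mathematical Preliminaries}

The first lemma collects the Cameron--Martin shift bound and Borell's inequality \cite{borell,ledoux}.

\begin{Lemma}[Gaussian Paths]\label{lem.gauss}
Let $X$ be a centered Gaussian element of $C([0,T];\R^n)$ with Cameron--Martin norm $\|\cdot\|_*$. For $\varepsilon>0$, the number $p_\varepsilon=\P\{\|X\|_\infty\le\varepsilon\}$ is positive, and
\begin{enumerate}
\item[(i)] $\P\{\|X-\psi\|_\infty\le\varepsilon\}\ge p_\varepsilon\exp(-\|\psi\|_*^2/2)$ for all $\psi$;
\item[(ii)] for $\rho>0$, with probability at least $\Phi(\rho+\Phi^{-1}(p_\varepsilon))$ there is a $\psi$ with $\|\psi\|_*\le\rho$ and $\|X-\psi\|_\infty\le\varepsilon$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}[Change of Measure]\label{lem.change}
Let $\d\Q/\d\P=\E(\theta,B)$ for a $\P$-Wiener process $B$. If $\int_0^T\|\theta_t\|^2\d t\le a$ on an event $M$, then $\P(M)\ge \exp(-a)\Q(M)^2$.
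\end{Lemma}
\begin{proof}
See Appendix \ref{app.change}.
\end{proof}

The next lemma is a continuous relative of the array-numbering problem of Mitchison and Durbin \cite{mitchison}, which concerns sums of powers of differences between neighboring labels.

\begin{Lemma}[Labeled Sets]\label{lem.labels}
Let $E_1,\dots,E_N\subset\R^2$ be disjoint compact sets of area at most $a$, and let $\varrho\ge0$ be measurable. Suppose that on almost every line parallel to a coordinate axis,
\begin{enumerate}
\item[(i)] the integral of $\varrho$ along the line is at least $\sqrt N$ if the line meets some $E_i$;
\item[(ii)] its integral along any segment joining $E_i$ to $E_j$ is at least $\sqrt{|i-j|}$.
\end{enumerate}
Then
\[
\int_{\R^2}\varrho\ge\frac{\log N}{9\sqrt a}\sum_i|E_i|.
\]
\end{Lemma}
\begin{proof}
See Appendix \ref{app.labels}.
\end{proof}

\subsection{Problem Formulation}

Consider the system
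\begin{subequations}\label{eq.system}
\begin{align}
\d x_t&=(f(x_t)+u_t)\d t+\sigma_x\d w_t,\label{eq.state}\\
\d y_t&=h(x_t)\d t+\sigma_y\d v_t,\qquad y_0=0,
\end{align}
\end{subequations}
where $x,u\in\R^n$, $y\in\R^p$, and $w,v$ are standard Wiener processes, with $x_0,w,v$ independent. The goal set is $\S_g=\{x:\|x\|\le r_g\}$ with $r_g>0$, and $\hat x_0$ is a known initial estimate.

\begin{Assumption}\label{ass.main}
The maps $f$ and $h$ are globally Lipschitz, $\sigma_x$ and $\sigma_y$ are constant invertible matrices, and $\hat x_0\notin\S_g$.
\end{Assumption}

Two models of the initial error are treated.
\begin{itemize}
\item[(B)] \emph{Bounded}, as in \cite{black}: $x_0$ is any point with $\|x_0-\hat x_0\|\le\epsilon_0$. The value $\epsilon_0=0$ is allowed.
\item[(G)] \emph{Gaussian}, as in Kalman filtering: $x_0\sim\mathcal N(\hat x_0,\Sigma_0)$ with $\Sigma_0$ positive definite.
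\end{itemize}

A \emph{controller with bound $U$} is any progressively measurable functional $u_t=k(t,y_{[0,t]})$ with $\|u_t\|\le U$. It may contain an observer of any dimension. The closed-loop law is defined in the usual weak sense. Under a reference law $\P_0$, let $\sigma_y^{-1}y$ be a Wiener process independent of $(x_0,w)$, solve \eqref{eq.state}, and set
\begin{equation}\label{eq.reference}
\d\P/\d\P_0=\E(\sigma_y^{-1}h(x),\sigma_y^{-1}y).
\end{equation}
The integrand is bounded once $(x_0,w)$ is fixed. Hence $\P$ is a probability measure, and \eqref{eq.system} holds under $\P$ by Girsanov's theorem.

\begin{Definition}
The \textbf{risk} of a controller is $\P\{x_t\notin\S_g,\ \forall t\in[0,T]\}$, with the supremum over $x_0$ taken in case (B). The \textbf{optimal risk} $\delta^*(U)$ is its infimum over all controllers with bound $U$.
\end{Definition}

\begin{Problem}\label{prob}
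Determine the order of $\log(1/\delta^*(U))$ as $U\to\infty$, with all other data fixed, and find a controller that attains it.
\end{Problem}

\section{Optimal Risk under Measurement Uncertainty}

This section solves Problem \ref{prob}. Define the rates
\[
\begin{array}{c|ccc}
 & n=1 & n=2 & n\ge3\\ \hline
L_B(U) & U^2 & U\log\log U & U\\
L_G(U) & U^2 & U/\log U & U^{2/n}
\end{array}
\]
and note that, for fixed $j_0\ge1$ and large $\ell$,
\begin{equation}\label{eq.sum}
\sum_{j_0\le j\le\log_2\ell}2^{-j}L_G(2^j)\asymp L_B(\ell)/\ell.
\end{equation}

\begin{Theorem}\label{thm.main}
Let Assumption \ref{ass.main} hold, and let $L=L_B$ in case (B) and $L=L_G$ in case (G). Then, for all large $U$,
\[
\exp(-CL(U))\le\delta^*(U)\le\exp(-cL(U)).
\]
The upper bound is achieved by an open-loop input.
\end{Theorem}

As in risk-sensitive control \cite{james}, the proof replaces the noise by a deterministic opponent with a quadratic cost. The resulting game is solved first, and Theorem \ref{thm.main} is deduced in Section \ref{sec.design}.

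\subsection{The Search Game and a Nested Sweep}

\begin{Definition}
Let $\gamma$ be a Lipschitz curve in $\R^n$, called the \textbf{searcher}. An absolutely continuous path $\phi$ \textbf{evades} $\gamma$ on $[0,\ell]$ if $\|\phi(t)-\gamma(t)\|>1$ throughout, and is \textbf{captured} otherwise. Its \textbf{action} on an interval $I$ and its \textbf{cost} are
\[
\A(\phi;I)=\int_I\|\dot\phi\|^2\d t,\qquad
J_\ell(\phi)=\|\phi(0)\|^2+\ell\,\A(\phi;[0,\ell]).
\]
\end{Definition}

The cost is invariant under rescaling of time. By Cauchy--Schwarz,
\begin{equation}\label{eq.holder}
\|\phi(t)-\phi(s)\|^2\le(t-s)\A(\phi;[s,t]),\qquad \|\phi\|_\infty^2\le2J_\ell(\phi).
\end{equation}

\begin{Theorem}\label{thm.capture}
Fix $d>0$ and $z_0\in\R^n$ with $\|z_0\|\le d$. There is a $1$-Lipschitz searcher on $[0,\infty)$, starting at $z_0$, with the following property for all large $\ell$. Every path evading it on $[0,\ell]$ has $J_\ell(\phi)\ge cL_G(\ell)$, and also $J_\ell(\phi)\ge cL_B(\ell)$ if $\|\phi(0)\|\le d$.
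\end{Theorem}

\begin{proof}
\emph{Step 1: Closed tours.} For large $\ell$, we construct a $1$-Lipschitz tour of duration $\ell$, from the origin back to the origin, that captures every path with $J_\ell\le c_1L_G(\ell)$. Spare time is spent waiting at the origin. For $n=1$, it suffices to visit $\ell/4$ and $-\ell/4$, by \eqref{eq.holder} and the intermediate value theorem.

For $n\ge2$, fix an integer $K\ge1$ and put $r_0=n^{-1/2}$. Define $\beta$ and $r_1,\dots,r_K$ by
\[
4\sqrt\beta\sum_{i=1}^K2^{i(n/2-1)}=\frac{r_0}2,\qquad r_j=2r_{j-1}-4\sqrt\beta\,2^{nj/2}.
\]
Then $2^{j-1}r_0\le r_j\le2^jr_0$. Moreover, $\beta\asymp K^{-2}$ for $n=2$, and $\beta\asymp2^{-K(n-2)}$ for $n\ge3$.

Let $\Gamma_0$ be the tour of duration zero. The tour $\Gamma_j$ treats the $2^n$ points $\frac12r_j(\pm1,\dots,\pm1)$ in turn. It travels to the point, runs a translate of $\Gamma_{j-1}$, and returns to the origin. Its duration satisfies $\tau_j\le2^n(\tau_{j-1}+2^j)$, so $\tau_j\le4\cdot2^{nj}$.

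We claim that $\Gamma_j$ captures every path that starts in $[-r_j,r_j]^n$ and has action at most $\beta$. This is clear for $j=0$. For $j\ge1$, the path starts within $r_j/2$, in each coordinate, of one of the $2^n$ points. When the corresponding subtour begins, \eqref{eq.holder} bounds each coordinate of the offset by $r_j/2+\sqrt{\beta\tau_j}\le r_{j-1}$. The claim follows by induction.

For $n\ge3$, take $K$ maximal with $4\cdot2^{nK}\le\ell$. Then $r_K^2\asymp\ell\beta\asymp\ell^{2/n}$, so $\Gamma_K$ is the required tour.

For $n=2$, take $K$ maximal with $4K4^K\le\ell$, and run $\Gamma_K$ a total of $K$ times. Now $r_K^2\asymp\ell K\beta\asymp\ell/\log\ell$. For small $c_1$, a path with $J_\ell\le c_1\ell/\log\ell$ stays in $[-r_K,r_K]^2$ and has total action at most $K\beta$. During some run its action is at most $\beta$, and it is captured.

\emph{Step 2: Concatenation.} Choose $j_0$ so large that Step 1 applies to all lengths at least $2^{j_0}$, $2^{j_0}\ge d$, and $c_1L_G(2^{j_0})\ge8d^2$. The searcher moves to the origin, and for each $j\ge j_0$ it runs the tour of duration $2^j$ on $[2^j,2^{j+1}]$. If $\phi$ evades it on $[0,\ell]$, then, whenever $j\ge j_0$ and $2^{j+1}\le\ell$,
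\begin{equation}\label{eq.stage}
2^{-j}\|\phi(2^j)\|^2+\A(\phi;[2^j,2^{j+1}])>c_12^{-j}L_G(2^j).
\end{equation}
The largest such $j$ and \eqref{eq.holder} give $J_\ell(\phi)\ge cL_G(\ell)$.

Suppose also that $\|\phi(0)\|\le d$. Let $a_0^2$ be the action on $[0,1]$, and $a_i^2$ the action on $[2^{i-1},2^i]$. Then
\[
2^{-j/2}\|\phi(2^j)-\phi(0)\|\le\sum_{i\le j}2^{(i-j)/2}a_i.
\]
By Young's convolution inequality, the sum over $j$ of the left side of \eqref{eq.stage} is at most $C\A(\phi;[0,\ell])+4d^22^{-j_0}$. The last term is at most half of the right side of \eqref{eq.stage} for $j=j_0$. Hence \eqref{eq.sum} gives $\ell\A(\phi;[0,\ell])\ge cL_B(\ell)$.
\end{proof}

\subsection{A Sweeping Inequality in the Plane}

Counting swept area gives only $J_\ell\le C\ell$ for the best planar evader. The following inequality supplies the missing logarithm. In its application, $W(t,z)$ measures the least action with which an evader can be at $z$ at time $t$.

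\begin{Theorem}\label{thm.sweep}
Let $\gamma:[0,\infty)\to\R^2$ be $2$-Lipschitz. Let $W:[0,\infty)\times\R^2\to[0,1]$ be locally Lipschitz and satisfy, almost everywhere,
\begin{equation}\label{eq.hj}
\partial_tW+\tfrac14\|\nabla_zW\|^2\le\mathbf 1\{\|z-\gamma(t)\|\le2\}.
\end{equation}
Then, with an absolute constant $C$, for all $\ell\ge2$,
\[
\int_{\R^2}\big(W(\ell,z)-W(0,z)\big)_+\d z\le\frac{C\ell}{\log^2\ell}.
\]
\end{Theorem}

\begin{proof}
Define
\[
D(\ell)=\sup_{t\ge0}\frac1\ell\int\big(W(t+\ell,z)-W(t,z)\big)_+\d z.
\]
Integrating \eqref{eq.hj} gives $D\le4\pi$. We prove that there is an absolute constant $C_1$ such that, for $\ell\ge1$, $0<\epsilon\le4\pi$, and any multiple $N$ of $4$ with $\log N\ge C_1/\sqrt\epsilon$,
\begin{equation}\label{eq.improve}
D(\ell)\le\epsilon\quad\Longrightarrow\quad D(N^2\ell)\le\tfrac34\epsilon.
\end{equation}
The idea is that if few increases of $W$ are later undone, then many points can be labeled by the time of a single lasting increase. Lemma \ref{lem.labels} then forces large spatial gradients, which \eqref{eq.hj} does not allow.

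Put $m=N^2$ and $\Lambda=m\ell$. If \eqref{eq.improve} fails, then $D(\ell)\le\epsilon$ and, after a shift of time,
\begin{equation}\label{eq.contrary}
\int(W_m-W_0)_+\d z>\tfrac34\epsilon\Lambda,\qquad W_k(z)=W(k\ell,z).
\end{equation}
Call $I_k=[(k-1)\ell,k\ell]$, $1\le k\le m$, a \emph{slot}. Group the slots into $N$ consecutive \emph{blocks} of $N$ slots each.

Let $Z_k$ be the open $3$-neighborhood of $\gamma(I_k)$, so that $|Z_k|\le C_0\ell$ for an absolute constant $C_0$. Slot $k$ is \emph{quiet} for $z$ if $z\notin Z_k$. In that case $W(\cdot,z)$ is nonincreasing on $I_k$. Let $\nu(z)$ count the slots that are not quiet for $z$, and let $R=\sum_k(W_k-W_{k-1})_+$. Taking $C_1$ large ensures $N\ge\max\{8,64C_0/\epsilon\}$, and then
\begin{equation}\label{eq.budgets}
\int R\le\epsilon\Lambda,\qquad\int\nu\le C_0\Lambda,\qquad|\{\nu>N/8\}|\le\frac{\epsilon\Lambda}8.
\end{equation}

\emph{Step 1: Many levels are crossed only once.} Put
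\[
d_k=\Big(\min_{i\ge k}W_i-\max_{i<k}W_i\Big)_+\le(W_k-W_{k-1})_+,
\]
with indices in $\{0,\dots,m\}$. Fix $z$ with $W_m>W_0$. The levels that the sequence $(W_i)$ crosses downward have total length at most $R-(W_m-W_0)$. Almost every other level in $(W_0,W_m)$ lies between $\max_{i<k}W_i$ and $\min_{i\ge k}W_i$ for some $k$. Thus $\sum_kd_k\ge2(W_m-W_0)_+-R$, and this bound is trivial at all other $z$. By \eqref{eq.contrary}, $\int\sum_kd_k\ge\epsilon\Lambda/2$.

Let $\kappa=\epsilon/(8C_0)$. Say that $(b,z)\in[0,1]\times\R^2$ \emph{jumps in slot $k$} if
\[
W_i(z)\le b\ \text{ for } i<k,\qquad W_i(z)\ge b+\kappa\ \text{ for } i\ge k.
\]
A pair jumps in at most one slot. For given $z$ and $k$, the corresponding levels $b$ have length $(d_k-\kappa)_+\ge d_k-\kappa\mathbf 1_{Z_k}$. The jumping pairs therefore have measure at least $3\epsilon\Lambda/8$.

Discard the pairs that jump in the first or last $m/16$ slots. Since $\int d_k\le\epsilon\ell$, this removes at most $\epsilon\Lambda/8$. Discard those with $\nu(z)>N/8$, which removes at most another $\epsilon\Lambda/8$. Finally, keep only the odd blocks or only the even blocks, whichever retains more.

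Let $E_i^b$ be the set of $z$ for which $(b,z)$ is retained and jumps in block $i$. For each $b$, these sets are disjoint and have area at most $C_0N\ell$. They are compact, because $\nu$ is lower semicontinuous. By construction,
\begin{equation}\label{eq.mass}
\int_0^1\sum_i|E_i^b|\,\d b\ge\epsilon\Lambda/16.
\end{equation}

\emph{Step 2: An upper bound on spatial gradients.} For $b\in[0,1]$, define
\[
F=\min\{1,(W-b)_+/\kappa\},\qquad R^b=\sum_k(F_k-F_{k-1})_+,
\]
where $F_k=F(k\ell,\cdot)$. Then $\int_0^1R^b\d b\le R$ and, almost everywhere, $\int_0^1\|\nabla F\|\d b\le\|\nabla W\|$. The set
\[
\Omega^b=\{R^b>1/2\}\cup\{\nu>N/8\}
\]
is open and bounded, and it contains every $E_i^b$.

Let $\alpha(z)^2$ be the integral of $\|\nabla F(t,z)\|^2$ over the slots that are quiet for $z$. Let $\mu(z)$ be the integral of $\|\nabla F(t,z)\|$ over the other slots. Set
\[
\varrho^b=\mathbf 1_{\Omega^b}\big(\alpha+\mu/\sqrt{N\ell}\big).
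\]

On quiet slots, \eqref{eq.hj} gives $\partial_tF\le-\frac\kappa4\|\nabla F\|^2$. Hence, for almost every $z$,
\[
\alpha^2\le\frac4\kappa\sum_k(F_{k-1}-F_k)_+\le\frac4\kappa(R^b+1).
\]
So $\alpha\le5R^b/\sqrt\kappa$ where $R^b>1/2$, and $\alpha\le3/\sqrt\kappa$ elsewhere. By \eqref{eq.budgets},
\[
\int_0^1\!\int_{\Omega^b}\alpha\,\d z\,\d b\le C\sqrt\epsilon\,\Lambda.
\]

Next, integrating \eqref{eq.hj} over $I_k\times Z_k$ bounds the integral of $\|\nabla W\|^2$ on that set by $4(C_0+4\pi)\ell$. The set has measure at most $C_0\ell^2$, so the integral of $\|\nabla W\|$ on it is at most $C\ell^{3/2}$. Summing over $k$ gives $\int_0^1\!\int\mu\le C\Lambda\sqrt\ell$. Since $N^{-1/2}\le C\sqrt\epsilon$,
\begin{equation}\label{eq.upper}
\int_0^1\!\int_{\R^2}\varrho^b\,\d z\,\d b\le C\sqrt\epsilon\,\Lambda.
\end{equation}

\emph{Step 3: A lower bound on spatial gradients.} Fix $b$. On almost every line parallel to an axis, Fubini's theorem and Cauchy--Schwarz give
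\begin{equation}\label{eq.segment}
\int_I|F(t,z)-F(t,z')|\,\d t\le\sqrt{|I|}\int_{[z,z']}\varrho^b
\end{equation}
whenever the open segment $(z,z')$ lies in $\Omega^b$ and $I\subset[0,\Lambda]$ is an interval with $|I|\ge N\ell$.

Let $z\in E_i^b$, and follow the line in either direction to the first point $z'\notin\Omega^b$. Both points have $\nu\le N/8$. Pair each slot $k\le m/16$ with slot $k'=k+15m/16$. At least $m/16-N/4\ge m/32$ of these pairs consist of slots that are quiet for both points. For such a pair, take $t\in I_k$ and $t'=t+15\Lambda/16$. Monotonicity on quiet slots gives
\begin{align*}
F(t',z)-F(t,z)&=1,\\
F(t',z')-F(t,z')&\le F_{k'-1}(z')-F_k(z')\le R^b(z')\le\tfrac12.
\end{align*}
For $I=[0,\Lambda]$, the left side of \eqref{eq.segment} is therefore at least $\Lambda/64$, and
\begin{equation}\label{eq.exit}
\int_{[z,z']}\varrho^b\ge\tfrac1{64}\sqrt N\sqrt{N\ell}.
\end{equation}

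Now let $z\in E_i^b$ and $z'\in E_j^b$ lie on the line, with $i<j$. The choice of parity gives $j-i\ge2$. If the segment between them leaves $\Omega^b$, then \eqref{eq.exit} applies to a part of it. Otherwise, let $I$ be the union of the blocks strictly between $i$ and $j$. At least three quarters of its slots are quiet for both points, and on these slots $F(t,z)=1$ and $F(t,z')=0$. By \eqref{eq.segment},
\[
\int_{[z,z']}\varrho^b\ge\tfrac34\sqrt{|I|}\ge\tfrac12\sqrt{j-i}\sqrt{N\ell}.
\]

Thus $64\varrho^b/\sqrt{N\ell}$ satisfies the hypotheses of Lemma \ref{lem.labels} with $a=C_0N\ell$, and
\[
\int_{\R^2}\varrho^b\ge c\log N\sum_i|E_i^b|.
\]
Integrating in $b$ and using \eqref{eq.mass} and \eqref{eq.upper} gives $\log N\le C/\sqrt\epsilon$, with $C$ independent of $C_1$. This is a contradiction for large $C_1$, which proves \eqref{eq.improve}.

\emph{Step 4: Iteration.} Let $\epsilon_k=4\pi(3/4)^k$, and let $N_k$ be the least multiple of $4$ with $\log N_k\ge C_1/\sqrt{\epsilon_k}$. Put $\ell_0=1$ and $\ell_{k+1}=N_k^2\ell_k$. Then $D(\ell_k)\le\epsilon_k$ by \eqref{eq.improve}, and summing a geometric series gives $\log\ell_{k+1}\le C/\sqrt{\epsilon_k}$.

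Given $\ell\ge2$, choose $k$ with $\ell_k\le\sqrt\ell<\ell_{k+1}$, so that $\epsilon_k\le C/\log^2\ell$. Cutting an interval of length $\ell$ into pieces of length $\ell_k$ and one remainder yields
\[
\ell D(\ell)\le\epsilon_k\ell+4\pi\sqrt\ell\le C\ell/\log^2\ell.\qedhere
\]
\end{proof}

\subsection{Evading an Arbitrary Searcher}

Put $(\eta_\ell,V_\ell)=(1/\log\ell,\ \ell/\log\ell)$ for $n=2$, and $(\eta_\ell,V_\ell)=(0,\ell)$ for $n\ge3$. In both cases $\ell\eta_\ell+V_\ell^{2/n}\le2L_G(\ell)$.

\begin{Lemma}\label{lem.survive}
Let $n\ge2$. There is a constant $C_2$ such that the following holds for all large $\ell$, every $2$-Lipschitz searcher, and every bounded open set $E$. All points of $E$, except a set of volume at most $C_2V_\ell$, are endpoints $\phi(\ell)$ of evading paths that start in $E$ and have action at most $\eta_\ell$.
\end{Lemma}

\begin{proof}
For $n\ge3$, use constant paths, since the $1$-neighborhood of $\gamma([0,\ell])$ has volume at most $C\ell$.

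For $n=2$, fix a compact set $E'\subset E$. Choose Lipschitz functions $g(z)$ and $q(t,z)$ with values in $[0,1]$ as follows. The function $g$ is $0$ on $E'$ and $1$ outside $E$. The function $q$ is $1$ when $\|z-\gamma(t)\|\le3/2$ and $0$ when $\|z-\gamma(t)\|\ge2$. Define
\[
\tilde W(t,z)=\inf_{\phi(t)=z}\Big\{g(\phi(0))+\int_0^t\big(\|\dot\phi\|^2+q(s,\phi)\big)\d s\Big\}.
\]
Translating paths shows that, on any bounded time interval, $\tilde W$ is Lipschitz in $z$ with some constant $\lambda$. Splitting paths at time $t$ then gives
\[
-\lambda^2s/4\le\tilde W(t+s,z)-\tilde W(t,z)\le s,
\]
so $\tilde W$ is locally Lipschitz. At a point of differentiability, appending a short segment with velocity $\frac12\nabla\tilde W$ gives $\partial_t\tilde W+\frac14\|\nabla\tilde W\|^2\le q$. Hence Theorem \ref{thm.sweep} applies to $W=\min\{\tilde W,1\}$.

Since $W(0,\cdot)=0$ on $E'$, Markov's inequality shows that $W(\ell,z)<\eta_\ell$ on $E'$ outside a set of area at most $C\ell/\log\ell$. Take $\ell$ so large that $\eta_\ell\le1/8$. Each remaining $z$ is the endpoint of a path whose total in the definition of $\tilde W$ is less than $\eta_\ell$. That path starts in $E$. If it were captured at time $t_0$, then \eqref{eq.holder} would give $\|\phi(t)-\gamma(t)\|\le3/2$ for $|t-t_0|\le1/8$, and so $\int q\ge1/8$. It therefore evades $\gamma$. Letting $E'$ increase to $E$ finishes the proof.
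\end{proof}

\begin{Theorem}\label{thm.evade}
For all large $\ell$, every $1$-Lipschitz searcher is evaded on $[0,\ell]$ by a path with $J_\ell(\phi)\le CL_G(\ell)$. If $\|\gamma(0)\|>1$, it is also evaded by a path with $\phi(0)=0$ and $J_\ell(\phi)\le CL_B(\ell)$.
\end{Theorem}

\begin{proof}
For $n=1$, some constant path of magnitude at most $\ell+2$ proves the first claim, and $\phi=\gamma-\gamma(0)$ proves the second. Let $n\ge2$. For the first claim, apply Lemma \ref{lem.survive} to the centered ball of volume $2C_2V_\ell$.

For the second claim, hold $\gamma$ constant after time $\ell$. Let $\mathcal R_j$ be the set of endpoints at time $2^j$ of evading paths from the origin with action less than $b_j$. This set is open and bounded. We choose the numbers $b_j$ so that
\[
|\mathcal R_j|\ge m_j:=4C_2V_{2^j}\qquad(j\ge j_0).
\]

To start, put $\zeta=-\gamma(0)/\|\gamma(0)\|$. Every path $\phi(t)=ta$ with $a^\top\zeta>1$ and $\|a\|<2$ evades $\gamma$, because $(\phi(t)-\gamma(t))^\top\zeta\ge\|\gamma(0)\|>1$. At time $2^{j_0}$, these paths fill a set of volume $c2^{nj_0}$. For a large $j_0$ depending only on $n$, we may therefore take $b_{j_0}=4\cdot2^{j_0}$.

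For the induction step, intersect $\mathcal R_j$ with a ball to obtain an open set $E$ of volume exactly $m_j$. Draw $a_1,\dots,a_4$ independently and uniformly from the centered ball of volume $6m_j$. Each of the six pairwise intersections of the sets $E+a_i$ has expected volume at most $m_j/6$. So there is a choice for which
\[
\Big|\bigcup_i(E+a_i)\Big|\ge3m_j,\qquad\|a_i\|\le Cm_j^{1/n}\le2^j,
\]
where the last inequality holds because $j_0$ is large.

Apply Lemma \ref{lem.survive} on $[0,2^j]$ to the searcher $\gamma(2^j+t)-2^{-j}ta_i$, and add $2^{-j}ta_i$ to the resulting paths. They now evade $\gamma(2^j+\cdot)$, start in $E$, and reach all of $E+a_i$ except for volume $m_j/4$. Their action is at most
\[
2\eta_{2^j}+2^{1-j}\|a_i\|^2\le C2^{-j}L_G(2^j).
\]
With $b_{j+1}=b_j+C2^{-j}L_G(2^j)$, concatenation gives $|\mathcal R_{j+1}|\ge2m_j\ge m_{j+1}$. For $j=\lceil\log_2\ell\rceil$, the set $\mathcal R_j$ is thus nonempty, and \eqref{eq.sum} gives $\ell b_j\le CL_B(\ell)$.
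\end{proof}

\subsection{Control Design and Its Optimality}\label{sec.design}

For an input $u$, let $\xi$ be the noise-free trajectory, $\dot\xi=f(\xi)+u$ with $\xi_0=\hat x_0$. The deviation $e=x-\xi$ solves
\begin{equation}\label{eq.error}
e_t=\omega_t+\int_0^t\big(f(\xi_s+e_s)-f(\xi_s)\big)\d s,
\end{equation}
where $\omega_t=x_0-\hat x_0+\sigma_xw_t$. For fixed $\xi$, equation \eqref{eq.error} defines a bijection $e=\Psi\omega$ of continuous paths that preserves initial values and has $\Psi0=0$. Gr\"onwall's inequality, \eqref{eq.holder}, and the bound $\|\frac{\d}{\d t}(e-\omega)\|\le\lambda_f\|e\|_\infty$ give, uniformly in $\xi$,
\begin{equation}\label{eq.psi}
\begin{gathered}
\|\Psi\omega-\Psi\psi\|_\infty\le\exp(\lambda_fT)\|\omega-\psi\|_\infty,\\
J_T(\Psi\psi)\asymp J_T(\psi).
\end{gathered}
\end{equation}
Lemma \ref{lem.gauss} will be applied to $X=\omega$ in case (G), and to $X=\sigma_xw$ in case (B). In both cases $\|\psi\|_*^2\asymp J_T(\psi)$, subject to $\psi(0)=0$ in case (B).

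\begin{proof}[Proof of Theorem \ref{thm.main}]
\emph{Upper bound.} Put $r=r_g/2$. Let $\gamma$ be the searcher of Theorem \ref{thm.capture} with $z_0=-\hat x_0/r$ and $d=(\|\hat x_0\|+\epsilon_0)/r$, where $\epsilon_0=0$ in case (G). Use the input
\begin{equation}\label{eq.law}
\begin{gathered}
u_t=\dot\xi_t-f(\xi_t),\qquad\xi_t=-r\gamma(t\ell/T),\\
\ell=\frac{U}{2r(1/T+\lambda_f)}.
\end{gathered}
\end{equation}
Then $\|u_t\|\le U/2+\|f(\hat x_0)\|\le U$ for large $U$.

Fix a small constant $c'>0$. By Lemma \ref{lem.gauss}(ii), with probability at least $1-\exp(-cL(U))$ there is a path $\psi$ with
\[
\|\omega-\psi\|_\infty\le r\exp(-\lambda_fT),\qquad J_T(\psi)\le\epsilon_0^2+c'L(U),
\]
and with $\psi(0)=x_0-\hat x_0$ in case (B). For $c'$ small and $U$ large, \eqref{eq.psi} and Theorem \ref{thm.capture} show that $\phi(s)=(\Psi\psi)(sT/\ell)/r$ is captured. At the corresponding time, $\|\xi+\Psi\psi\|\le r$, so $\|x\|\le2r=r_g$.

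\emph{Lower bound for deterministic inputs.} In case (B), take $x_0=\hat x_0$. Now fix $r\in(r_g,\|\hat x_0\|)$. For $U\ge1$, every input bounded by $U$ gives $\|\dot\xi\|\le C_3U$. With $\ell=C_3UT/r$, the searcher $\gamma(s)=-\xi_{sT/\ell}/r$ is $1$-Lipschitz and has $\|\gamma(0)\|>1$.

Take the evading path $\phi$ of Theorem \ref{thm.evade}, with $\phi(0)=0$ in case (B). Put $\bar e_t=r\phi(t\ell/T)$ and $\psi=\Psi^{-1}\bar e$. Then $\|\xi+\bar e\|>r$ throughout, and $\|\psi\|_*^2\le CL(U)$. If $\|\omega-\psi\|_\infty\le(r-r_g)\exp(-\lambda_fT)$, then \eqref{eq.psi} implies the event
\[
M=\big\{x_t\notin\S_g\ \forall t\le T,\ \ \|x-\xi\|_\infty^2\le C_4L(U)\big\}.
\]
By Lemma \ref{lem.gauss}(i), $M$ has probability at least $\exp(-CL(U))$. None of these constants depends on the input.

\emph{Lower bound for feedback.} For an arbitrary controller, $\xi$ is a bounded adapted functional of $y$. Define
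\[
\d\Q/\d\P_0=\E(\sigma_y^{-1}h(\xi),\sigma_y^{-1}y).
\]
This density depends on $y$ alone. Under $\Q$, the pair $(x_0,w)$ therefore keeps its law and is independent of $y$, and hence of $u$. Conditioning on $y$ and using the deterministic bound gives $\Q(M)\ge\exp(-CL(U))$.

By \eqref{eq.reference}, $\d\Q/\d\P=\E(\theta,v)$ with $\theta=\sigma_y^{-1}(h(\xi)-h(x))$. Since $h$ is Lipschitz, $\int_0^T\|\theta\|^2\d t\le CL(U)$ on $M$. Lemma \ref{lem.change} now gives $\P(M)\ge\exp(-CL(U))$.
\end{proof}

\begin{Remark}
The lower bound on the risk does not need full actuation. Its proof applies unchanged to any continuous drift $f(x,u)$ that is Lipschitz in $x$ uniformly in $u$ and satisfies $\|f(0,u)\|\le C(1+\|u\|)$. It also covers randomized controllers, by conditioning on the random seed.
\end{Remark}

\section{Comparative Study: State and Output Feedback}

Let $\delta^*_{\rm state}(U)$ be the optimal risk when the controller may use the whole past of $x$. Closed-loop solutions are again weak solutions given by Girsanov's theorem. The following standard estimate serves as the baseline.

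\begin{Proposition}\label{prop.state}
Under Assumption \ref{ass.main}, in both cases (B) and (G) and in every dimension, $\log(1/\delta^*_{\rm state}(U))\asymp U^2$ for large $U$.
\end{Proposition}

\begin{proof}
Use $u=-Ux/\|x\|$ outside $\S_g$. Until $\S_g$ is reached, It\^o's formula gives
\[
\d\|x_t\|\le(\lambda_f\|x_t\|+C-U)\d t+\d Y_t,
\]
where $Y$ is a martingale with $\d\langle Y\rangle_t\le\|\sigma_x\|^2\d t$. Missing the goal thus forces
\[
\|x_0\|+\int_0^T\exp(-\lambda_ft)\,\d Y_t\ge cU.
\]
Both terms have Gaussian tails, so the risk is at most $\exp(-cU^2)$.

Conversely, take $x_0=\hat x_0$ in case (B). For any controller, the density $\E(-\sigma_x^{-1}u,w)$ removes the input. By Lemma \ref{lem.gauss}(i) and \eqref{eq.psi}, the uncontrolled state stays near $\hat x_0$, and so misses $\S_g$, with positive probability. Lemma \ref{lem.change} gives a risk of at least $\exp(-CU^2)$.
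\end{proof}

Inverting Theorem \ref{thm.main} and Proposition \ref{prop.state} gives Table \ref{tab}. The Gaussian quantile $\mathrm{erf}^{-1}(1-\delta)$ is of order $\sqrt{\log(1/\delta)}$. Hence, for $n\ge2$ and noisy measurements, an input bound proportional to any power of this quantile less than two is insufficient for small $\delta$. This holds for every observer and every certificate function, even if the initial state is known exactly.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Information & $n=1$ & $n=2$ & $n\ge3$\\ \hline
State feedback & $\sqrt H$ & $\sqrt H$ & $\sqrt H$\\
Noisy output, (B) & $\sqrt H$ & $H/\log\log H$ & $H$\\
Noisy output, (G) & $\sqrt H$ & $H\log H$ & $H^{n/2}$
\end{tabular}
\caption{Order of the input bound needed for risk $\delta\to0$ under Assumption \ref{ass.main}, where $H=\log(1/\delta)$.}
\label{tab}
\end{table}

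\section{Conclusion}

This paper determined, up to constants in the exponent and for large input bounds, the least probability of missing a goal ball by a deadline for fully actuated Lipschitz systems with constant nondegenerate noise. For $n\ge2$, any fixed amount of white measurement noise changes the order of the exponent, and an open-loop sweep attains the new order.

The constants depend on the sensor and were not optimized, so the results do not rank controllers at a moderate risk. The leading constants remain open, as do the rates for degenerate process noise and matching designs for underactuated systems.

\appendices

\section{Proof of Lemma \ref{lem.change}}\label{app.change}
One has $\E(\theta,B)^2=\E(2\theta,B)\exp(\int_0^T\|\theta\|^2\d t)$. The first factor has mean at most one, being the terminal value of a nonnegative local martingale that starts at one. By Cauchy--Schwarz,
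\[
\Q(M)^2\le\P(M)\,\mathbb E\big[\E(\theta,B)^2\mathbf 1_M\big]\le\exp(a)\P(M).
\]

\section{Proof of Lemma \ref{lem.labels}}\label{app.labels}
Take a line on which (i) and (ii) hold, and let $\mathcal I$ be the set of indices $i$ for which it meets $E_i$. Suppose that $\mathcal I$ is nonempty. Choose one point of each such $E_i$ on the line, and list the indices in the order of these points. Let $g_1,g_2,\dots$ be the absolute differences of successive indices. Adding the intervals $[i,i+s]$ in this order gives
\[
|\mathcal I+[0,s]|\le s+\sum_k\min\{g_k,s\}.
\]
Since $\int_0^\infty\min\{g,s\}s^{-3/2}\d s=4\sqrt g$, hypotheses (i) and (ii) imply
\begin{equation}\label{eq.line}
\int_1^N\frac{|\mathcal I+[0,s]|}{s^{3/2}}\d s\le2\sqrt N+4\sum_k\sqrt{g_k}\le6\int_{\rm line}\varrho.
\end{equation}
The left side vanishes if $\mathcal I$ is empty.

For $s\ge1$ and $t\in\R$, let $E_{t,s}$ be the union of the $E_i$ with $t-s\le i\le t$. Then $|E_{t,s}|\le2sa$ and $\int|E_{t,s}|\d t=s\sum_i|E_i|$. A line meets $E_{t,s}$ exactly when $t\in\mathcal I+[0,s]$. The lengths of the two coordinate projections of $E_{t,s}$ have product at least $|E_{t,s}|$, so their sum is at least
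\[
2|E_{t,s}|^{1/2}\ge\sqrt2\,|E_{t,s}|/\sqrt{sa}.
\]
Integrating \eqref{eq.line} over all horizontal and vertical lines therefore yields
\[
12\int_{\R^2}\varrho\ge\sqrt{\frac2a}\sum_i|E_i|\int_1^N\frac{\d s}{s}.
\]
The lemma follows because $\sqrt2/12>1/9$.

\end{document}
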